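# Optimal rates for ensemble approximation of Bayesian sparse model discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of thresholded least-squares fits serve in sparse model discovery as a cheap substitute for a spike-and-slab posterior. Gao, Fasel, Brunton and Kutz support this practice with a bound of order $p/n$ on the squared Wasserstein distance between the two, for $n$ observations and $p$ library terms. We determine how small this distance can be. Suppose that the library is well conditioned and that the prior expects $q$ active terms. If each member of an ensemble retains at most a fixed fraction $c<1$ of the information in the data, then the expected squared distance is at least of order $q(\log n/n)^{3/2}$, whatever the base learner. Bagged thresholded least squares attains this rate. Agreement in total variation is possible when $q\ll\sqrt{n/\log n}$ and impossible when $q\gg\sqrt{n/\log n}$. Above this threshold, repairing the best ensemble by reweighting takes $\exp(\Theta(q\log^{3/2}n/\sqrt n))$ members per posterior draw. For orthogonal libraries we find the exact constants, both under the prior and for fixed, well-separated coefficients.

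## 1 Introduction

The sparse identification of nonlinear dynamics (SINDy) [1] selects the terms of a differential equation by *sequential thresholding least squares* (STLS). The uncertainty of the result can be assessed by refitting on resampled data, as in ensemble SINDy [2], or by sampling a posterior under a sparsifying prior [3]. The first method is far cheaper. Gao et al. [4, Theorem 5.2] argue that the two are asymptotically equivalent, and for a well-conditioned library their bound on the squared Wasserstein distance has order $p/n$.

That bound comes from the concentration of both distributions near the true coefficients. A point mass at the least-squares estimate satisfies it too. It therefore leaves open how much of the posterior uncertainty an ensemble reproduces, and whether a better base learner would reproduce more.

We answer both questions. The obstruction is easiest to describe for an orthogonal library. The posterior includes a term with high probability once its $z$-score exceeds a level $t$ of order $\sqrt{\log n}$, and it includes terms with smaller scores occasionally. A member of an ensemble sees only a noisy copy of the score. It cannot include the terms with
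$$\sqrt c\,t<|z|<t/\sqrt c$$
as often as the posterior does, unless it also includes polynomially many more terms that the posterior rejects. This band of scores determines the optimal error.

We make three contributions.

1. We find the optimal Wasserstein rate over all base learners, for every well-conditioned library (Theorem 4.1). It is $q/n$ for $c<1/2$ and $q(\log n/n)^{3/2}$ for $1/2\le c<1$. The second lower bound also holds for the two-stage estimator of [4] (Proposition 4.2).
2. We locate the threshold for agreement in total variation, and we find the order of the logarithmic cost of reweighting above it (Theorem 5.1).
3. For orthogonal libraries we compute the exact constants (Theorem 6.1). For a fixed prior, bagged STLS with the threshold of [4] is within a factor $8/7$ of the best ensemble with $c=1/2$.

Section 2 reviews earlier work and Section 3 defines the class of ensembles. Sections 4–6 state the results. All proofs are in the Appendix.

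## 2 Background

### 2.1 Sparse model discovery

SINDy evaluates $p$ candidate functions at $n$ observed states to form a library matrix $X$. It then regresses a measured derivative $y$ on $X$ and seeks a sparse coefficient vector. As in [4], we treat $X$ as fixed, and STLS means one least-squares fit, one thresholding step and one refit.

### 2.2 Bootstrap resampling and posterior approximation

Newton and Raftery [5] proposed randomly reweighted fits as approximate posterior draws. They and Efron [6] correct such draws by importance weights. For Gaussian linear models, perturbing the data and the prior gives exact draws [7].

For sparse regression, Ng and Newton [8] prove conditional selection consistency and normality for randomly weighted LASSO fits. The closest work is that of Nie and Ročková [9]. They show that the weighted Bayesian bootstrap misrepresents a Spike-and-Slab LASSO posterior, and they give a modification that contracts around the truth at a near-optimal rate. These results concern particular algorithms. We know of no earlier lower bound on the distance to a spike-and-slab posterior that holds for every base learner.

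Other negative results address different questions: subsampling within Markov chains [10], and estimation of a post-selection sampling distribution that depends on unknown parameters [11]. Our target is a known function of the data. Provable spike-and-slab samplers such as [12] use the full data for each draw, so our bounds do not apply to them.

Several of our tools are standard. The reduction to a noisy sufficient statistic is a comparison of experiments [13]. Hiding rare signals just below a detection level goes back at least to Donoho and Johnstone [14]. We also use the fact that a posterior draw and the true parameter have the same joint law with the data, known as the Nishimori identity [15], as well as Gaussian data splitting [16] and the perturbation formula of [7].

## 3 Ensembles in sparse regression

### 3.1 The model

The constants $K\ge1$ and $\sigma,\tau>0$ are fixed and known. Everything else may depend on $n$.

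**(A.1)** $y\sim\mathcal N(X\beta,\sigma^2I_n)$, and the eigenvalues of $G=X^TX/n$ lie in $[1/K,K]$.

**(A.2)** Under the prior the $\beta_j$ are independent with law $(1-w)\delta_0+w\mathcal N(0,\tau^2)$, where $1/n\le w\le1/2$ and $q:=wp=o(n/\log n)$.

The spike in [4] is a narrow Gaussian. We use its point-mass limit, because thresholded fits have exact zeros.

Write $\Pi_y$ for the posterior, $S$ for the support of $\beta$, $\bar\beta$ for the ordinary least-squares estimate, and $H=X(X^TX)^{-1}X^T$. Unless stated otherwise, expectations average over both the prior and the noise. Put
$$v=\frac{n\tau^2}{\sigma^2},\qquad \kappa=\frac{w}{\sqrt{2\pi v}},\qquad t=\sqrt{2\log(1/\kappa)},\qquad \lambda=2p\kappa t .$$
Then $t^2\asymp\log n$ and $\lambda\asymp q\sqrt{\log n/n}$. Asymptotically, $\lambda$ is the expected number of active coefficients smaller than $t\sigma/\sqrt n$ in absolute value.

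### 3.2 Ensembles and their retention

A *member* draws a seed $\omega$, independent of $(\beta,y)$, which determines a matrix $A$ and a covariance matrix $\Gamma$. It observes
$$\omega\quad\text{and}\quad Ay+e,\qquad e\sim\mathcal N(0,\sigma^2\Gamma),$$
and returns a vector $\beta^*\in\mathbb R^p$. The rule may be randomized, may use $X$ and the prior, and may take unlimited time. The *ensemble* is the law $Q_y$ of $\beta^*$ given $y$. It has *retention* $c$ if the following holds.

**(B.1)** $AHA^T\preceq c\,(AA^T+\Gamma)$ for every seed.

This says that the Fisher information available to a member is at most $c$ times that of the full data. Throughout, $c\in(0,1)$ is fixed.

> **Algorithm 1: one member of bagged STLS.**
> **Input:** $X$, $y$, noise level $\rho$, threshold $h$.
> 1. Draw $y^*\sim\mathcal N(X\bar\beta,\rho\sigma^2I_n)$.
> 2. Fit $y^*$ by least squares, and keep the terms whose coefficients exceed $h\sigma/\sqrt n$ in absolute value.
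> 3. Return the least-squares fit of $y^*$ on the kept terms.

Here $A=H$ and $\Gamma=\rho I$, so the retention is $1/(1+\rho)$. The ordinary parametric bootstrap has $\rho=1$ and retention $1/2$. The other common schemes are also covered.

**Lemma 3.1.** *Suppose that $\max_iH_{ii}=o(1/\log^2n)$. Outside a set of seeds of probability at most $n^{-5}$, (B.1) holds for:*

- *any learner run on a uniform subsample of a fraction $c_0$ of the rows, if $c>c_0$;*
- *any learner run on $n$ rows drawn with replacement, if $c>1-1/e$;*
- *any penalized least-squares fit with independent standard exponential row weights and a penalty not depending on $y$, if $c>1/2$.*

*Such an exceptional set does not affect the lower bounds below, provided that exceptional members are discarded before any reweighting.*

All of these schemes reduce to a single experiment.

**Lemma 3.2.** *Let $Q$ have retention $c$. There is a randomized function of*
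$$\bar\beta+\mathcal N\big(0,(1/c-1)\sigma^2(X^TX)^{-1}\big)$$
*whose law given $\bar\beta$ is $\mathbb E[Q_y\mid\bar\beta]$. Its expected squared Wasserstein distance and expected total variation distance from $\Pi_y$ are no larger than those of $Q_y$.*

We study
$$\mathsf W(c)=\inf_Q\mathbb E\,\mathcal W_2^2(Q_y,\Pi_y),\qquad \mathsf T(c)=\inf_Q\mathbb E\,\mathrm{TV}(Q_y,\Pi_y),$$
where $Q$ ranges over all ensembles of retention $c$. By convexity, lower bounds on these quantities also apply to the empirical distribution of any finite number of members.

## 4 The optimal Wasserstein rate

### 4.1 Arbitrary base learners

**Theorem 4.1.** *Assume (A.1) and (A.2).*

(i) *If $0<c<1/2$, then*
$$\mathsf W(c)\sim\big(\sqrt{1/c-1}-1\big)^2\,\sigma^2\,\mathbb E\operatorname{tr}(X_S^TX_S)^{-1}\asymp\frac qn .$$

(ii) *If $1/2\le c<1$, then*
$$\mathsf W(c)\asymp q\Big(\frac{\log n}{n}\Big)^{3/2}.$$

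*Both upper bounds are attained by Algorithm 1 with $\rho=\max(1,1/c-1)$ and $h=Mt$, for a large constant $M$.*

The total posterior variance has order $q/n$. Part (ii) thus shows that bagged STLS matches the posterior on a scale finer than the posterior's own spread. When $q\asymp p$, the bound of [4] improves by a factor of order $\log^{3/2}n/\sqrt n$, and by no more.

The proof is in Appendix C. The lower bound in (ii) uses active terms whose partial scores lie just above $t$. The posterior finds almost all of them, even among correlated columns (Lemma G.1). A member can find them only by making many false discoveries (Lemma G.2).

### 4.2 Ensembles with a shared support

The estimator in [4, Section 5] first fixes one support by a vote and then applies the residual bootstrap on that support. The vote uses all of the data, so (B.1) need not hold. The same rate is nevertheless a barrier.

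**Proposition 4.2.** *Assume (A.1), (A.2) and $p\le n/2$. Let $\hat J$ be any support chosen from $y$, possibly at random. Let $Q_y$ be the residual-bootstrap law of least squares on $\hat J$, given $y$ and $\hat J$. Then*
$$\mathbb E\,\mathcal W_2^2(Q_y,\Pi_y)\gtrsim q(\log n/n)^{3/2}.$$

A shared support gives each coefficient either no variance or variance of order at least $1/n$. The posterior gives many coefficients a variance in between. Appendix D quantifies this.

## 5 Total variation and the cost of reweighting

One may try to correct an ensemble afterwards, using the full data. Call a family of probability measures $Q'_y$ a *$\Lambda$-reweighting* of $Q$ if $Q'_y\le\Lambda Q_y$ for all $y$. Choosing one of $\Lambda$ members by an arbitrary rule gives a $\Lambda$-reweighting, by a union bound. This includes importance resampling based on the weights of [5, 6]. The out-of-bag weights $e^{-\mathrm{MSE}}$ of [4] give one whenever the mean out-of-bag error is at most $\log\Lambda$, by Jensen's inequality.

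**Theorem 5.1.** *Assume (A.1) and (A.2).*

(i) *If $\lambda\to0$, then Algorithm 1 with $\rho=1$ and $h=Mt$ has $\mathbb E\,\mathrm{TV}(Q_y,\Pi_y)\to0$.*

(ii) *If $\lambda\to\infty$, then for each $c<1$ there is $a_0>0$ with the following property. For every ensemble of retention $c$ and every $\Lambda$-reweighting with $\log\Lambda\le a_0\lambda\log n$,*
$$\mathbb E\,\mathrm{TV}(Q'_y,\Pi_y)\to1 .$$
*This holds even for the induced distributions on supports. In particular, $\mathsf T(c)\to1$.*

(iii) *If $\lambda\to\infty$, then some ensemble of retention $1/2$ has a $\Lambda$-reweighting with $\log\Lambda=O(\lambda\log n)$ and $\mathbb E\,\mathrm{TV}(Q'_y,\Pi_y)\to0$.*

The threshold $\lambda\asymp1$ corresponds to $q\asymp\sqrt{n/\log n}$. Below it, one member yields an asymptotically exact posterior draw. Above it, no polynomial number of members does. The proof is in Appendix E.

## 6 Exact constants for orthogonal libraries

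Let $G=I$. We consider two settings.

**(P)** The vector $\beta$ is drawn from the prior. Put $\lambda_*=\lambda$ and $b=c^{-1/2}$.

**(F)** The weight $w$ is constant and $\beta$ is deterministic. It has $p_0\ge p/K$ zero entries, and its other entries have absolute value in $[1/K,K]$. Expectations are over the noise only, and the learner may even know $\beta$. Put $\lambda_*=2p_0\kappa t/(1-w)$ and $b=1$.

Setting (F) has well-separated signals, as assumed in [4].

**Theorem 6.1.** *Assume (A.1), (A.2), $G=I$ and $1/2\le c<1$. Put $R_n=\sigma^2\lambda_*t^2/(3n)$. In both settings:*

(i) $\mathsf W(c)\sim(b^3-c^{3/2})R_n$.

(ii) $\mathsf T(c)=1-\exp\big(-(b-\sqrt c)\lambda_*\big)+o(1)$.

(iii) *For $c=1/2$, Algorithm 1 with $\rho=1$ and $h^2=2t^2+O(1)$ has $\mathbb E\,\mathcal W_2^2\sim b^3R_n$.*

(iv) *If $p\le n/2$, every estimator in Proposition 4.2 has $\mathbb E\,\mathcal W_2^2\ge(1-o(1))R_n$.*

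For constant $w$, part (iii) allows $h=\sqrt{2\log n}$, the threshold used in [4]. In setting (P) the results then read
$$\mathsf W(1/2)\sim\frac{7\sigma^3}{6\sqrt\pi\,\tau}\,q\Big(\frac{\log n}n\Big)^{3/2},\qquad 
\mathbb E\,\mathcal W_2^2(\text{bagged STLS},\Pi_y)\sim\frac87\,\mathsf W(1/2).$$

Setting (F) shows that a minimum signal strength does not remove the barrier. The inactive terms alone produce it, through the lower half of the band. The proof is in Appendix F.

## 7 Conclusion and discussion

We have determined how closely an ensemble can follow a spike-and-slab posterior. Bagged STLS already has the optimal Wasserstein rate, so a better base learner can improve only the constant. Closeness in that metric does not imply agreement about models. For $\sqrt{n/\log n}\ll q\ll n/\log n$, the Wasserstein error is negligible relative to the posterior spread, yet the two distributions on supports are asymptotically singular.

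The results have limits. The matching upper bounds use the parametric bootstrap, and for row resampling we prove only lower bounds. For $c\ge1/2$ we have exact constants only in the orthogonal case. Theorem 5.1(iii) counts members and ignores the cost of computing their weights. We do not treat ill-conditioned libraries, noise in the states, or retention tending to one, which arises for the concentrated weights of [9].

## A Notation

All inequalities are for large $n$. The constants $C$ and $\delta>0$ depend only on fixed parameters and may change between lines. Error terms are uniform over learners.

From Appendix C on, we multiply all coefficient vectors by $\sqrt n/\sigma$. The rate $q(\log n/n)^{3/2}$ then becomes $\lambda t^2$, up to constants.

| Symbol | Meaning |
|---|---|
| $\theta$ | rescaled $\beta$, with independent coordinates of law $(1-w)\delta_0+w\mathcal N(0,v)$ |
| $z=\theta+\eta$ | rescaled $\bar\beta$, where $\eta\sim\mathcal N(0,G^{-1})$ |
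| $x=z+\sqrt\rho\,\eta'$ | a member's observation, with $\eta'$ an independent copy of $\eta$ |
| $\theta^*,S^*$ | a member's output and its support |
| $\tilde\theta,\tilde S$ | a posterior draw, independent of $\theta$ given $z$, and its support |
| $\Vert u\Vert_G$ | $(u^TGu)^{1/2}$ |
| $L_T$ | the $G$-orthogonal projection onto vectors supported in $T$, that is, the refit on $T$ |
| $V$ | $G_S^{-1}$, where $G_S$ is the principal submatrix on $S$ |
| $s_j$ | $\Vert(I-L_{S\setminus j})e_j\Vert_G\in[K^{-1/2},K^{1/2}]$, equal to $V_{jj}^{-1/2}$ for $j\in S$ |

The pairs $(\tilde\theta,z)$ and $(\theta,z)$ have the same law. In lower bounds, Lemma 3.2 lets us take $\theta^*$ to be a randomized function of $x$, with $\rho=1/c-1$.

Fix $\varepsilon>0$ with $c(1+3\varepsilon)^2<1$, and fix $\alpha\in(0,1/3)$ with $(1-2\alpha)(1+\varepsilon/2)^2>1$. Define the sets of weak terms and band terms by
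$$W=\{j:0<|\theta_j|\le2Mt\},\qquad B=\{j:(1+\varepsilon)t\le s_j|\theta_j|\le(1+2\varepsilon)t\}.$$
We take $M\ge2$ so large that $B\subseteq W$, and that a centered normal variable of variance at most $K\max(1/c,1/\alpha)$ exceeds $Mt$ in absolute value with probability at most $n^{-10}$.

Given $S$, the indices in $S$ fall into $W$ independently, each with probability of order $t/\sqrt v$. The same holds for $B$. Hence:

- $|W|$ is binomial with mean at most $2M\lambda$;
- $\mathbb P(j\in B\mid S\setminus j)\le C\kappa t$;
- $|B|$ stochastically dominates a binomial variable with mean $c_1\lambda$, for a constant $c_1>0$.

Finally, $qt^2/v\to0$, $q/v=o(\lambda)$ and $\lambda t^2=o(q)$.

## B Proof of Lemmas 3.1 and 3.2

**Lemma 3.1.** We use the matrix Chernoff bound [17, Theorem 1.1] in the following form. Suppose that independent positive semidefinite $p\times p$ matrices have norms at most $R$ and expectations summing to $aI$. For $0<\xi<1$, their sum has all its eigenvalues in $[(1-\xi)a,(1+\xi)a]$, except with probability $2p\exp(-\xi^2a/(3R))$. We apply it to the rows of $\bar X=X(X^TX)^{-1/2}$, whose squared norms are the $H_{ii}$.

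If $A$ selects a set $I_0$ of rows and $\Gamma=0$, then (B.1) reads $\bar X_{I_0}^T\bar X_{I_0}\preceq cI$. Fix $c'\in(c_0,c)$. Except with exponentially small probability, a uniform subset of size at most $c_0n$ can be coupled inside a set that keeps each row independently with probability $c'$. The Chernoff bound gives the first claim.

A sample drawn with replacement is determined by the seed and its distinct rows. These rows form a uniform subset given their number. By the bounded differences inequality, that number is exponentially concentrated around $(1-1/e)n$. This gives the second claim.

For a diagonal weight matrix $\Omega$, the fit depends on $y$ only through $X^T\Omega y$, and (B.1) reads $(\bar X^T\Omega\bar X)^2\preceq c\,\bar X^T\Omega^2\bar X$. All weights are below $7\log n$, except with probability $n^{-6}$. Truncating them there gives $\bar X^T\Omega\bar X\preceq(1+\xi)I$. Truncating them at a large constant gives $\bar X^T\Omega^2\bar X\succeq(2-\xi)I$. Taking $\xi$ small proves the third claim.

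On exceptional seeds, set $A=0$ and return $0$. This changes total variation by at most $n^{-5}$. It raises the cost of any coupling with a posterior draw $\tilde\beta$ by at most $n^{-5/2}(\mathbb E\|\tilde\beta\|^4)^{1/2}=O(pn^{-5/2})$. Since $w\ge1/n$, this is $o(q(\log n/n)^{3/2})$. ∎

**Lemma 3.2.** Given $\omega$ and $\bar\beta$, and whatever $\beta$ is,
$$Ay+e\sim\mathcal N\big(AX\bar\beta,\ \sigma^2(AA^T+\Gamma-AHA^T)\big).$$
Applying $AX$ to the noisy estimate in the lemma gives a normal vector with the same mean and with covariance $\sigma^2(1/c-1)AHA^T$. The difference of the covariances is $\sigma^2(AA^T+\Gamma-AHA^T/c)$, which is positive semidefinite by (B.1). We can therefore simulate the member's observation by adding independent noise, and then run its rule.

The posterior depends on $y$ only through $\bar\beta$. Both $\mathcal W_2^2$ and $\mathrm{TV}$ are convex in each argument, so Jensen's inequality completes the proof. ∎

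## C Proof of Theorem 4.1

**Upper bounds.** Algorithm 1 returns $L_{\hat S}x$, where $\hat S=\{j:|x_j|>Mt\}$. Except with probability $n^{-9}$ we have $\|x-\theta\|_\infty\le Mt$, and then $S\setminus W\subseteq\hat S\subseteq S$. In that case $L_{\hat S}x$ is the projection of $L_Sx$, so
$$\|L_{\hat S}x-L_Sx\|\le K\|(L_Sx)_W\|.$$
Given $\theta$, the vector $L_Sx$ is $\mathcal N(\theta_S,(1+\rho)V)$ on $S$. The right side therefore has mean square $O(\lambda t^2)$. By Cauchy–Schwarz, the exceptional event contributes $O(pvn^{-9/2})=o(\lambda)$. Thus
$$\mathbb E\|L_{\hat S}x-L_Sx\|^2=O(\lambda t^2).\tag{1}$$
This also holds for $\rho=0$.

Let $\xi$ be an independent standard normal vector on $S$. Define a vector supported on $S$ by
$$\theta^\circ=(G_S+I/v)^{-1}\big(G_SL_S(z+\eta')+\xi/\sqrt v\big).$$
Given $(z,S)$, it is normal with mean $(G_S+I/v)^{-1}(Gz)_S$ and covariance $(G_S+I/v)^{-1}$. This is the law of $\theta$ given $(z,S)$, so $\theta^\circ$ has the posterior law given $z$. Moreover,
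$$\theta^\circ-L_S(z+\eta')=(G_S+I/v)^{-1}\big(\xi/\sqrt v-L_S(z+\eta')/v\big)$$
has mean square $O(q/v)$. Together with (1), this gives
$$\mathbb E\big\|L_{\hat S}x-\theta^\circ-(\sqrt\rho-1)L_S\eta'\big\|^2=O(\lambda t^2).$$
Put $D=\mathbb E\|L_S\eta'\|^2=\mathbb E\operatorname{tr}V\asymp q$. Since $\lambda t^2=o(D)$, both upper bounds follow.

**Lower bound in (i).** Let $\hat\theta=\mathbb E[\theta\mid z]$. By (1) with $\rho=0$ and the optimality of the posterior mean,
$$\mathbb E\|\tilde\theta-\hat\theta\|^2=\mathbb E\|\theta-\hat\theta\|^2\le(1+o(1))D.$$
Even an estimator that knows $S$ as well as $x$ has risk at least $\mathbb E\operatorname{tr}(cG_S+I/v)^{-1}\sim D/c$. Since $\theta^*$ and $\theta$ are independent given $z$,
$$\mathbb E\|\theta^*-\hat\theta\|^2=\mathbb E\|\theta^*-\theta\|^2-\mathbb E\|\theta-\hat\theta\|^2\ge(\rho-o(1))D.$$
The triangle inequality in $L^2$ gives $\mathbb E\|\theta^*-\tilde\theta\|^2\ge(\sqrt\rho-1-o(1))^2D$ under every coupling.

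**Lower bound in (ii).** Couple $\theta^*$ and $\tilde\theta$ optimally given $z$, independently of $\theta$. This preserves the laws of $(\theta,z,\theta^*)$ and $(\theta,z,\tilde\theta)$. Put $a=c_1/4$ and
$$N=\#\{j:|\theta_j^*-\tilde\theta_j|>at\}.$$

Apply Lemma G.2 with $U=\{j\}$. Integrate over $T=S\setminus j$ and over the values of $\theta_j$ that place $j$ in $B$, which have prior mass $O(\kappa t)$. This gives
$$\mathbb P(j\in B,\ |\theta_j^*|>at)\le Ct\kappa^{1+\delta}+Ct\kappa^\delta\,\mathbb P(\theta_j=0,\ |\theta_j^*|>at).$$
The last probabilities sum to at most $\mathbb EN+\mathbb E|\tilde S\setminus S|$, which is $\mathbb EN+O(\lambda)$ by Lemma G.1. Hence
$$\mathbb E\,\#\{j\in B:|\theta_j^*|>at\}\le o(\lambda)+o(1)\,\mathbb EN.$$

Every other $j\in B$ is counted by $N$, or has $\tilde\theta_j=0$, or has $0<|\tilde\theta_j|\le2at$. The expected number of the second kind is $o(\lambda)$ by Lemma G.1. The expected number of the third kind is at most $2a\lambda$, because $\tilde\theta$ has the prior as its marginal law. Therefore
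$$c_1\lambda\le\mathbb E|B|\le(1+o(1))\,\mathbb EN+c_1\lambda/2+o(\lambda).$$
It follows that $\mathbb E\|\theta^*-\tilde\theta\|^2\ge a^2t^2\,\mathbb EN\gtrsim\lambda t^2$. ∎

## D Proof of Proposition 4.2

Let $H_1$ project onto the span of the columns of $X$ and the constant vector. The empirical variance of the residuals is at least $\|(I-H_1)y\|^2/n$. This lower bound is independent of $(\theta,z)$, and it exceeds $\sigma^2/4$ with probability $1-o(1)$. On that event, each rescaled bootstrap coordinate either vanishes or has variance at least $1/(4K)$.

Put $r_j=\mathbb E[\tilde\theta_j^2\mid z]$ and $r_0=1/(16K)$. If $r_j\le r_0$, coupling coordinate $j$ costs at least $r_j$. Indeed, the cost equals $r_j$ in the first case, and it is at least $(2\sqrt{r_0}-\sqrt{r_j})^2\ge r_j$ in the second. So
$$\mathbb E\,\mathcal W_2^2\ge(1-o(1))\sum_j\mathbb E[r_j;\ r_j\le r_0].\tag{2}$$
This inequality also holds for deterministic $\beta$.

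Under the prior, Markov's inequality gives
$$\mathbb P(r_j>r_0,\ \theta_j=0)\le n^{-10}+r_0^{-1}\,\mathbb E[\theta_j^2;\ |z_j|\le Mt]=O(\kappa t^3).$$
Given the other coordinates, the likelihood ratio of $\theta_j=u$ against $\theta_j=0$ has second moment $e^{G_{jj}u^2}$. For $|u|\le t/(2\sqrt K)$, Cauchy–Schwarz therefore yields
$$\mathbb P(r_j>r_0\mid\theta_j=u)\le C\kappa^{-1/4}(\kappa t^3)^{1/2}=o(1).$$
Integrating over these $u$ gives $\mathbb E[r_j;\,r_j\le r_0]=\mathbb E[\theta_j^2;\,r_j\le r_0]\gtrsim\kappa t^3$. Now apply (2). ∎

## E Proof of Theorem 5.1

**Part (i).** Take $\rho=1$. Given $(z,S)$, the vectors $L_Sx$ and $\theta^\circ$ of Appendix C are normal. Their means differ by $O(\|L_Sz\|/v)$, and their precision matrices differ by $I/v$. Their Kullback–Leibler divergence is thus at most $C(\|L_Sz\|^2+|S|)/v^2$, which has mean $O(q/v)$. By Pinsker's inequality,
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(L_Sx\mid z),\Pi_y\big)\to0.\tag{3}$$
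This holds for any $\lambda$. If $\lambda\to0$, then also $\mathbb P(\hat S\ne S)\le\mathbb E|W|+n^{-9}\to0$, which proves (i).

**Part (ii).** Call $\theta$ *regular* if
$$\|(I-L_{S\setminus U})\theta_U\|_G^2\le(1+3\varepsilon)^2t^2|U|\tag{4}$$
for every $U\subseteq B$. By the Schur complement formula, the left side equals $\theta_U^T(V_{UU})^{-1}\theta_U$.

Since $\|V\|_F^2\le K^2|S|$, the off-diagonal part of $V_{WW}$ has expected squared Frobenius norm $O(qt^2/v)=o(1)$. With probability $1-o(1)$, we therefore have $V_{UU}\succeq(1-o(1))\operatorname{diag}(s_j^{-2})_{j\in U}$ for all $U\subseteq B$ simultaneously. So $\theta$ is regular with probability $1-o(1)$.

Put $m=\lceil c_1\lambda/4\rceil$. For a random support $S'$, let $\mathcal T(S')$ be the event that
$$\theta\text{ is regular},\qquad|S'\cap B|\ge m,\qquad|S'\setminus S|\le t\lambda.$$
Since $\lambda\to\infty$, we have $|B|\ge c_1\lambda/2$ with probability $1-o(1)$. Lemma G.1 and Markov's inequality then give $\mathbb P(\mathcal T(\tilde S))\to1$.

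We now bound $\mathbb P(\mathcal T(S^*))$. On this event, some set $U$ of size $m$ lies in $B\cap S^*$ and satisfies (4). With $T=S\setminus U$, we also have $|S^*\setminus T|\le t\lambda+m$.

Fix $U$ and condition on $(T,\theta_U)$. These variables determine whether $U\subseteq B$ and whether (4) holds. For each $T$, the admissible values of $\theta_U$ have prior mass at most $(C\kappa t)^m$. Apply Lemma G.2 to
$$\varphi(x)=\mathbb P\big(U\subseteq S^*,\ |S^*\setminus T|\le t\lambda+m\ \big|\ x\big).$$
The law of $T$ is that of $S$ given $\theta_U=0$, and $\mathbb P(\theta_U=0)\ge2^{-m}$. Summing over $U$ gives
$$\mathbb P(\mathcal T(S^*))\le(C\kappa t)^m\Big[\binom pm\kappa^{\delta m}+2^m\kappa^{-(1-\delta)m}\sum_{|U|=m}\mathbb P\big(U\subseteq S^*\setminus S,\ |S^*\setminus S|\le t\lambda+m\big)\Big].$$
The sum is at most $\binom{\lfloor t\lambda\rfloor+m}{m}\le(Ct)^m$. Also $\binom pm(\kappa t)^m\le(e\lambda/m)^m\le C^m$. Consequently
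$$\mathbb P(\mathcal T(S^*))\le(Ct^2\kappa^\delta)^m\le e^{-\delta mt^2/4}.$$

A $\Lambda$-reweighting multiplies this probability by at most $\Lambda$. Since $mt^2\asymp\lambda\log n$, the product tends to zero if $a_0$ is small enough. Both draws are independent of $\theta$ given $y$. The expected total variation distance between their support distributions is therefore at least the difference of the two probabilities of $\mathcal T$, which tends to one.

**Part (iii).** Modify Algorithm 1, with $\rho=1$ and $h=Mt$, by adding each index to $\hat S$ independently with probability $\kappa t$ before the refit. The event
$$\mathcal H=\{\|x-\theta\|_\infty\le Mt,\ |W|\le3M\lambda\}$$
has probability $1-o(1)$. Given any $(\theta,z,x)$ in $\mathcal H$, the enlarged support equals $S$ with probability at least
$$\Lambda_0^{-1}:=(\kappa t)^{3M\lambda}(1-\kappa t)^p\ge e^{-C\lambda t^2}.$$
Hence the measure $\nu_z=\mathbb P(L_Sx\in\cdot\,,\ \mathcal H\mid z)$ satisfies $\nu_z\le\Lambda_0Q_y$. Then $Q'_y=\nu_z+\mathbb P(\mathcal H^c\mid z)\,Q_y$ is a $(\Lambda_0+1)$-reweighting. Its distance from $\mathcal L(L_Sx\mid z)$ is at most $\mathbb P(\mathcal H^c\mid z)$, and (3) completes the proof. ∎

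## F Proof of Theorem 6.1

The coordinates are now independent, and we drop the index when treating one of them. In this appendix $\varepsilon>0$ is an arbitrary small constant. Let $\phi_s$ be the $\mathcal N(0,s)$ density, and put
$$f_0=(1-w)\phi_1,\qquad f_1=w\phi_{1+v},\qquad\pi(z)=\frac{f_1(z)}{f_0(z)+f_1(z)},\qquad\gamma=\frac v{1+v}.$$
The posterior of one coordinate is $(1-\pi(z))\delta_0+\pi(z)\mathcal N(\gamma z,\gamma)$.

In setting (P), let $\mathsf P=\mathbb P$ and $g=f_1$. In setting (F), consider the inactive coordinates, and let $\mathsf P=(1-w)\mathbb P$ and $g=f_0\pi$. On one coordinate, this second $\mathsf P$ is the restriction of the first to $\{\theta=0\}$. Write $\mathsf E$ for integration under $\mathsf P$. In both settings:

- $g$ is the $\mathsf P$-density of $z$ on $\{\tilde\theta\ne0\}$;
- $g\le\kappa$ everywhere, and $g\sim\kappa$ uniformly on $|z|\le(b-\varepsilon)t$;
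- an expected sum over these coordinates equals $\lambda_*/(2\kappa t)$ times the average of the corresponding $\mathsf P$-integrals.

### Lower bounds

Let $\mathcal B=\{z:(\sqrt c+\varepsilon)t\le|z|\le(b-\varepsilon)t\}$. Let $F$ be any event determined by $x$ and independent randomness, which may include the other coordinates. We claim that
$$\mathsf P(F,\ z\in\mathcal B)\le o(\kappa t)+\kappa^\delta\,\mathsf P(F,\ \theta=0).\tag{5}$$

On $\{\theta=0\}$, the event $|x|>t/\sqrt c$ has probability $O(\kappa/t)$. Given $x$ and $\theta=0$, the law of $z$ is $\mathcal N(cx,1-c)$. For $|x|\le t/\sqrt c$, this gives $\mathcal B$ probability at most $2\kappa^{\varepsilon^2}$.

The part $\{\theta\ne0\}$ occurs only in setting (P). There the event $\{z\in\mathcal B,\ |x-z|>\varepsilon t/2\}$ has probability $o(\kappa t)$. Otherwise $z\in\mathcal B$ forces $|x|\le(c^{-1/2}-\varepsilon/2)t$. In that range, the density of $x$ is at most $\kappa$ on $\{\theta\ne0\}$ and at least $\kappa^{1-\delta}$ on $\{\theta=0\}$. This proves (5).

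*Wasserstein distance.* Couple as in Appendix C, and let $\Delta=\mathsf E(\theta^*-\tilde\theta)^2$. We may assume that $\Delta\le b^3\kappa t^3$, since otherwise the desired bound for this coordinate already holds. For $F=\{|\theta^*|>1\}$,
$$\mathsf P(F,\ \theta=0)\le\Delta+\int f_0\pi=O(\kappa t^3).$$
By (5), $\mathsf P(F,\ z\in\mathcal B)=o(\kappa t)$. Hence
$$\Delta\ge\mathsf E\big[(|\tilde\theta|-1)^2;\ z\in\mathcal B,\ |\tilde\theta-z|\le\sqrt t,\ F^c\big]\ge\kappa\int_{\mathcal B}z^2\,dz-o(\kappa t^3).$$
Summing over coordinates and letting $\varepsilon\downarrow0$ gives the lower bound in (i).

*Total variation.* Pass to a subsequence on which $\lambda_*\to\ell\in[0,\infty]$. The case $\ell=0$ is trivial. Put $m=1$ if $\ell<\infty$, and $m=\varepsilon\lambda_*$ if $\ell=\infty$. Say that a draw $\vartheta$ *passes* if
$$\#\{j:\vartheta_j\ne0,\ z_j\in\mathcal B\}\ge m\qquad\text{and}\qquad\#\{j:\vartheta_j\ne0,\ |z_j|\le3Mt\}\le t\lambda_*.$$
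In setting (F), with probability $1-o(1)$ no active coordinate enters either count.

For a posterior draw, the second count has mean $O(\lambda_*)$. The first is binomial with mean $\sim(b-\sqrt c-2\varepsilon)\lambda_*$. For small $\varepsilon$, the posterior therefore passes with probability tending to $1-e^{-(b-\sqrt c-2\varepsilon)\ell}$.

For a member, let $J=\{j:\theta_j^*\ne0,\ |x_j|\le2Mt\}$ and $F_j=\{j\in J,\ |J|\le t\lambda_*\}$. Since $\sum_j\mathbb P(F_j)\le t\lambda_*$, inequality (5) gives
$$\sum_j\mathbb P(F_j,\ z_j\in\mathcal B)=o(\lambda_*)=o(m).$$
When $\|x-z\|_\infty\le Mt$, passing forces at least $m$ of these events. So a member passes with probability $o(1)$. Letting $\varepsilon\downarrow0$ gives the lower bound in (ii).

### Upper bounds

Use the parametric bootstrap with $\rho=1/c-1\le1$. Put $h=t/\sqrt c$ and
$$r(x)=\frac{c\kappa}{(1-w)\phi_{1/c}(x)}\,\mathbf 1\{|x|\le h-1\}.$$
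Then $\sup r=O(e^{-ch})=o(1)$. Apply the following rule independently to each coordinate, with $\xi$ standard normal:

- if $|x|>h$, return $x+\sqrt{1-\rho}\,\xi$;
- otherwise return $cx+\sqrt c\,\xi$ with probability $r(x)$, and return $0$ with the remaining probability.

In setting (F), an active coordinate has $|\theta|\asymp\sqrt n$. Up to exponentially small errors, its ensemble law is $\mathcal N(z,1)$ and its posterior is $\mathcal N(\gamma z,\gamma)$. It contributes $O(1/n)$ to $\mathbb E\,\mathcal W_2^2$ and $O(n^{-1/2})$ to $\mathbb E\,\mathrm{TV}$. These terms are of lower order, since $\kappa\asymp n^{-1/2}$ and $p_0\asymp p$.

For the remaining coordinates, first replace the posterior by
$$\Pi'_z=(1-\pi(z))\delta_0+\pi(z)\mathcal N(z,1).$$
Its expected squared Wasserstein distance from the posterior is $O(w/v)$, and its expected total variation distance is $O(\kappa)$.

Call a measure on pairs $(z,\vartheta)$ *negligible* if it has mass $o(\kappa t)$ and $\int\vartheta^2=o(\kappa t^3)$. For the errors below it suffices to check the mass. In each of them, $|\vartheta|$ is bounded by $O(t)$ plus a fixed combination of absolute values of standard normal variables. So the region $|\vartheta|>Ct$ contributes $O(n^{-10})$ when $C$ is large.

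The $\mathsf P$-law of $(z,\theta^*)$ on $\{\theta^*\ne0\}$ has four parts. The last two occur only in setting (P).

1. *Random inclusion with $\theta=0$.* The variable $u=cx$ has density $\kappa$ on $|u|\le\sqrt c\,t-c$. Given $u$, the variables $z$ and $\theta^*$ are independent, with laws $\mathcal N(u,1-c)$ and $\mathcal N(u,c)$. Integrating over all real $u$ would give the density $\kappa\phi_1(\vartheta-z)$. So this part has density $\kappa\phi_1(\vartheta-z)\mathbf 1\{|z|\le\sqrt c\,t\}$, up to a boundary error of mass $O(\kappa)$.
2. *Threshold exceeded with $\theta=0$.* This has mass $O(\kappa/t)$.
3. *Random inclusion with $\theta\ne0$.* This has mass at most $2h\kappa\sup r=o(\kappa t)$.
4. *Threshold exceeded with $\theta\ne0$.* Replacing the condition $|x|>h$ by $|z|>h$ changes a mass $O(\kappa)$. The resulting density is $f_1(z)\phi_1(\vartheta-z)\mathbf 1\{|z|>h\}$.

In setting (F), the nonzero part of $\Pi'_z$ on $|z|>t$ is itself negligible, because $g\le\phi_1$.

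Define $\Pi''_z=\delta_0$ for $\sqrt c\,t<|z|\le bt$, and $\Pi''_z=\Pi'_z$ otherwise. Away from $\vartheta=0$, the ensemble differs from $\Pi''$ by a negligible measure. Keeping common mass in place shows that any two laws on $\mathbb R$ satisfy
$$\mathcal W_2^2(P,P')\le2\int\vartheta^2\,d|P-P'|,\qquad\mathrm{TV}(P,P')\le|P-P'|(\mathbb R\setminus\{0\}).$$
By the triangle inequality, the distances from the ensemble to the posterior are therefore asymptotic to
$$\mathsf E\,\mathcal W_2^2(\Pi''_z,\Pi'_z)=\int_{\sqrt c\,t<|z|\le bt}(z^2+1)g(z)\,dz\sim\tfrac23(b^3-c^{3/2})\kappa t^3$$
and
$$\mathsf E\,\mathrm{TV}(\Pi''_z,\Pi'_z)=\int_{\sqrt c\,t<|z|\le bt}g(z)\,dz\sim2(b-\sqrt c)\kappa t.$$

For product measures, squared Wasserstein distances add, and $\mathrm{TV}\le1-\prod_j(1-\mathrm{TV}_j)$. The coordinatewise distances $\mathrm{TV}_j$ are independent. This proves (i) and (ii).

### Parts (iii) and (iv)

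For $c=1/2$, the rule above with $r=0$ is Algorithm 1. Parts 1 and 3 of its law disappear, and the estimates in parts 2 and 4 hold whenever $h^2=2t^2+O(1)$. The same argument applies with $\Pi''_z=\delta_0$ on all of $|z|\le bt$. This gives (iii).

For (iv), use (2). Here $r_j=\pi(z_j)(\gamma^2z_j^2+\gamma)$ tends to zero uniformly on $|z_j|\le(1-\varepsilon)t$. Its $\mathsf P$-integral over that range is $\sim\frac23(1-\varepsilon)^3\kappa t^3$. Sum over coordinates and let $\varepsilon\downarrow0$. ∎

## G Technical lemmas

We use the notation of Appendix A, for a general library.

**Lemma G.1.** *A posterior draw satisfies $\mathbb E|\tilde S\setminus S|=O(\lambda)$ and $\mathbb E|B\setminus\tilde S|=o(\lambda)$.*

*Proof.* Since $(\tilde\theta,z)$ has the law of $(\theta,z)$,
$$\mathbb P(\theta_j=0,\ \tilde\theta_j\ne0)\le\mathbb P(\theta_j=0,\ |z_j|>Mt)+\mathbb P(\theta_j\ne0,\ |z_j|\le Mt)\le n^{-10}+2M\kappa t.$$
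This proves the first claim. In the same way, for any event $F_j$ determined by $z$ and independent randomness,
$$\mathbb P(j\in B,\ \tilde\theta_j=0)\le\mathbb P(\theta_j=0,\ F_j)+\mathbb P(j\in B,\ F_j^c).\tag{6}$$
We construct events $F_j$ for which both terms sum to $o(\lambda)$.

*Construction.* Let $(\alpha_1,\alpha_2,\alpha_3)=(\alpha,\alpha,1-2\alpha)$. Write $z=\sum_i\alpha_iz^{(i)}$, where the $z^{(i)}\sim\mathcal N(\theta,G^{-1}/\alpha_i)$ are independent given $\theta$. As $z$ is sufficient, these vectors can be generated from $z$ and independent noise.

Put $\hat S=\{k:|z_k^{(1)}|>Mt\}$. Except with probability $n^{-9}$,
$$S\setminus W\subseteq\hat S\subseteq S.$$
We work on this event, since $pn^{-9}=o(\lambda)$. Define
$$u_j=(I-L_{\hat S\setminus j})e_j,\qquad\hat s_j=\|u_j\|_G,\qquad\zeta_j=u_j^TGz^{(3)}/\hat s_j,$$
and
$$F_j=\Big\{|z_j^{(2)}|>\frac t{2\sqrt K},\ \ |\zeta_j|>(1+\varepsilon/2)t\Big\}.$$
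Given $\theta$, $z^{(1)}$ and $z^{(2)}$, the score $\zeta_j$ is normal with variance $1/\alpha_3$ and mean
$$\mu_j=u_j^TG\theta/\hat s_j=\hat s_j\,(L_{\hat S\cup j}\theta)_j.$$

*Inactive terms.* For $j\notin\hat S$ we have $\mu_j=e_j^TG(I-L_{\hat S})\theta/\hat s_j$. Hence
$$\sum_{j\notin S}\mu_j^2\le K^2\|(I-L_{\hat S})\theta\|_G^2\le K^3\|\theta_W\|^2.$$
The expected number of inactive $j$ with $|\mu_j|>1$ is thus $O(\lambda t^2)$. Given $(\theta,z^{(1)})$, each of them meets the first condition of $F_j$ with probability at most $\kappa^\delta$.

If $|\mu_j|\le1$, the second condition has probability at most
$$2\exp\big(-\alpha_3((1+\varepsilon/2)t-1)^2/2\big)=o(\kappa),$$
by the choice of $\alpha$. So the first terms in (6) sum to $o(\lambda)$.

*Band terms.* Let $j\in B$ and $U=S\setminus(\hat S\cup j)\subseteq W\setminus j$. Then $\hat s_j\ge s_j$, and the formula for constrained least squares gives
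$$(L_{\hat S\cup j}\theta)_j=\theta_j-V_{jU}(V_{UU})^{-1}\theta_U.$$
The correction is at most $I_j:=K\|V_{j,W\setminus j}\|\,\|\theta_{W\setminus j}\|$ in absolute value.

Given $S$ and $\theta_j$, the squares of these two norms have means $O(t/\sqrt v)$ and $O(|S\setminus j|\,t^3/\sqrt v)$. By Cauchy–Schwarz and $\mathbb P(j\in B\mid S\setminus j)\le C\kappa t$,
$$\mathbb E[I_j;\ j\in B]\le C\kappa t\cdot t^2\sqrt{q/v}=o(\kappa t^2).$$
Outside a part of $\{j\in B\}$ of probability $o(\kappa t)$, we therefore have $|\mu_j|\ge(1+3\varepsilon/4)t$. We also have $|\theta_j|\ge t/\sqrt K$. Both conditions of $F_j$ then hold with conditional probability $1-o(1)$. So the second terms in (6) also sum to $o(\lambda)$. ∎

**Lemma G.2.** *There is $\delta>0$ with the following property. Let $T$ and $U$ be disjoint, with $|U|=m\ge1$. Let $u$ be supported in $U$ and satisfy $\|(I-L_T)u\|_G^2\le(1+3\varepsilon)^2t^2m$. Let $\mathbb E_{T,u}$ refer to the law of $x$ when $\rho=1/c-1$, $\theta_T\sim\mathcal N(0,vI)$, $\theta_U=u$, and all other coordinates vanish. Then every measurable $\varphi:\mathbb R^p\to[0,1]$ satisfies*
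$$\mathbb E_{T,u}\,\varphi(x)\le\kappa^{\delta m}+\kappa^{-(1-\delta)m}\,\mathbb E_{T,0}\,\varphi(x).$$

*Proof.* The law of $x$ is $\mathcal N(u,\Sigma)$ with $\Sigma=G^{-1}/c+vI_T$, where $I_T$ is the coordinate projection onto $T$. Completing the square gives
$$d^2:=u^T\Sigma^{-1}u=\min_{\operatorname{supp}a\subseteq T}\big\{c\|u-a\|_G^2+\|a\|^2/v\big\}.$$
Take $a=L_Tu$. Since $T$ and $U$ are disjoint, $\|a\|^2\le\|u-a\|^2\le K\|u-a\|_G^2$. Hence
$$d^2\le(c+K/v)(1+3\varepsilon)^2t^2m\le c't^2m$$
for a constant $c'<1$.

Under $\mathbb E_{T,u}$, the log-likelihood ratio against $u=0$ is $\mathcal N(d^2/2,d^2)$. It exceeds $(1+c')t^2m/4$ with probability at most
$$\exp\big(-(1-c')^2t^2m/32\big)=\kappa^{(1-c')^2m/16}.$$
Otherwise the likelihood ratio is at most $\kappa^{-(1+c')m/2}$. The claim follows with $\delta=(1-c')^2/16$. ∎
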